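# Tight Bounds on the Number of Tree Block Updates for MAP in Binary Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A single block coordinate descent step solves the dual LP relaxation of a tree structured model. We ask how many such steps a model with cycles requires when the trees and the block minimizers are chosen as well as possible. For binary pairwise models with $c$ independent cycles, the worst-case answer is $\Theta(\sqrt c)$. On every graph, for all potentials and from every starting point, $O(\sqrt{c+1})$ exact minimizations over forests reach a dual optimum. Conversely, on some planar ferromagnets of degree three, every monotone tree block method needs $\Omega(\sqrt c)$ steps just to halve the gap, and averaging $k$ trees in parallel still takes $\Omega(\sqrt{c/k})$ steps. Finally, we show that $\Omega(c)$ steps can be necessary if the trees are chosen without looking at the potentials, or if the variables have three labels.

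## 1 Introduction

The most likely (MAP) assignment of a graphical model is often sought by coordinate descent in the dual of a linear programming (LP) relaxation. Sontag & Jaakkola (2009) showed how to optimize all the messages on a tree in one linear-time step. They used these steps both sequentially and in parallel, the latter giving a monotone version of tree-reweighted max-product (TRW). When the model is itself a tree, one step is enough. In this paper we determine how the number of steps must grow as cycles are added.

Each step involves two choices: the tree, and one of the many minimizers on it. Tarlow et al. (2011a) obtained empirical speedups by selecting trees from the current potentials. Tourani et al. (2020) compared minimizers, as well as static and dynamic trees. We ask what the best possible choices can achieve.

Existing theory addresses other questions. For binary models, fixed points of the usual dual methods are optimal (Kolmogorov & Wainwright, 2005; Globerson & Jaakkola, 2008). Voráček & Werner (2024) prove that several local methods converge, with instance-dependent rates. The closest work is that of Tarlow et al. (2011b), who emulate augmenting paths by passing messages on chains. Even with the best paths, flow decomposition only bounds the number of such steps linearly in the size of the graph. We know of no earlier sublinear upper bound, and of no earlier nontrivial lower bound covering all trees and all minimizers.

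We show that the answer for binary models, attractive or frustrated, is the square root of the number of independent cycles. A square root also arises in blocking flow methods from balancing length against width (Even & Tarjan, 1975; Goldberg & Rao, 1998). A blocking flow, however, may contain many undirected cycles, and our steps may contain none.

Our upper bound, like a bound on the diameter of a polytope, asserts that a short route exists. The route is constructed from an optimal solution, so it is not a new solver. The lower bounds apply directly to existing tree block solvers.

## 2 MAP and Tree Block Updates

Let $G=(V,E)$ be a simple graph with $n$ nodes. The MAP problem is to maximize $\sum_i\theta_i(x_i)+\sum_{ij\in E}\theta_{ij}(x_i,x_j)$. Messages $\delta$ define the reparameterization
$$f_i=\theta_i+\sum_{j\in N(i)}\delta_{ji},\qquad f_{ij}=\theta_{ij}-\delta_{ji}(x_i)-\delta_{ij}(x_j).$$
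The dual LP minimizes
$$J(f)=\sum_i\max f_i+\sum_{ij\in E}\max f_{ij}.$$
We call $J(f)-\min J$ the *gap*.

**Definition 2.1.** *An* update *on a forest $T\subseteq E$ changes only the messages on $T$. It is* monotone *if it does not increase $J$, and* exact *if it minimizes $J$ over these messages.*

An exact update consists of tree block updates on node-disjoint trees, of total size at most $n$. It is also a monotone update on any spanning tree containing $T$. Our upper bound uses only exact updates, and our lower bounds allow all monotone ones.

For $H\subseteq E$, let $f_H$ consist of the node terms and the edge terms on $H$. It *supports* an assignment $\mathbf x$ if $\mathbf x$ maximizes each of these terms. The next fact is a form of Lemma 6.2 of Sontag & Jaakkola (2009).

**Lemma 2.2.** *If $f_H$ supports $\mathbf x$, then $f$ minimizes $J$ over the messages on $H$. Every other minimizer also supports $\mathbf x$ on $H$.*

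*Proof.* We have $J(f_H)\ge f_H(\mathbf x)$, with equality exactly when $\mathbf x$ is supported. The right side does not depend on the messages on $H$. □

For a graph or edge set $H$, let $c(H)$ be the number of edges, minus the number of nodes, plus the number of components. Write $c=c(G)$. We use two facts.

* **(C1)** Edge-disjoint subgraphs $H_1,\dots,H_r$ of $H$ satisfy $\sum_s c(H_s)\le c(H)$. For $r=2$ it suffices that $H_1\cap H_2$ is a forest.
* **(C2)** The edges of $H$ can be partitioned into at most $2+\sqrt{c(H)}$ forests.

The first holds because $c(H)$ is the dimension of the space of circulations on $H$. For the second, a subgraph on $\nu+1$ nodes has at most $\min\{\nu+c(H),\,\nu(\nu+1)/2\}\le\nu(1+\sqrt{c(H)})$ edges. By Nash-Williams (1964), $k$ forests suffice if every such subgraph has at most $k\nu$ edges.

## 3 Binary Models as Flows

In this section we recall the flow form of the binary dual (see Boros & Hammer, 2002). Take $x_i\in\{\pm1\}$. After dropping constants, whose sum is fixed, we can write
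$$f_i=h_ix_i,\qquad f_{ij}=w_{ij}x_ix_j+z_{ij}x_i+z_{ji}x_j,\qquad h_i+\sum_jz_{ij}=b_i .$$
The couplings $w$ and fields $b$ are determined by the model, and $z$ is free. An edge is *attractive* ($\sigma_{ij}=1$) if $w_{ij}\ge0$ and *repulsive* ($\sigma_{ij}=-1$) otherwise. The identity $|p|+|q|=\max\{|p+q|,|p-q|\}$ gives
$$\max f_{ij}=|w_{ij}|+\min_{|y|\le|w_{ij}|}\big(|z_{ij}-y|+|z_{ji}+\sigma_{ij}y|\big).\tag{1}$$

Call an edge *reduced* if $z_{ij}=y_{ij}$ and $z_{ji}=-\sigma_{ij}y_{ij}$ for some $|y_{ij}|\le|w_{ij}|$. When all edges are reduced,
$$J=\sum_e|w_e|+\|h\|_1,\qquad h=b-\sum_ey_ea_e,\qquad a_{ij}=\mathbf 1_i-\sigma_{ij}\mathbf 1_j .$$

**Lemma 3.1.** *Some dual optimum is reduced. From any $f$, at most $2+\sqrt c$ exact updates make every edge reduced.*

*Proof.* By the triangle inequality, reducing an edge with a minimizer $y$ of (1) does not increase $J$. Hence every block has a minimizer that is reduced on its edges. Apply this to $E$, and to each forest from (C2). □

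On attractive edges, $y_{ij}=-y_{ji}$ is a flow from $i$ to $j$. It subtracts its net outflow $\operatorname{div}y$ from $h$. The arc $i\to j$ is *residual* if $y_{ij}<w_{ij}$ and *saturated* otherwise. An *augmenting path* is a residual path from a node with $h>0$ to a node with $h<0$.

**Lemma 3.2.** *Let $H$ consist of reduced attractive edges. Then $f$ minimizes $J$ over the messages on $H$ if and only if $H$ has no augmenting path. In that case $f_H$ supports an assignment.*

*Proof.* Sending a small amount along an augmenting path lowers $\|h\|_1$. If there is no such path, label $+$ the nodes reachable by residual paths in $H$ from nodes with $h>0$, and label the rest $-$. A reduced attractive edge is maximized by $++$ and $--$, and is maximized by $+-$ exactly when saturated. So this assignment is supported, and Lemma 2.2 applies. □

## 4 Routing along Forests

We first treat the case where $h$ has a single sign. A flow $\varphi\ge0$ on oriented edges is *acyclic* if its support has no directed cycle.

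**Theorem 4.1.** *Let $\varphi$ be an acyclic flow on $G$, and suppose that $h\ge0$ and $h-\operatorname{div}\varphi\ge0$. Then $\varphi$ is a sum of $O(\sqrt{c+1})$ nonnegative flows, each supported on a forest, such that $h$ stays nonnegative when they are sent in order.*

Suppose the edges are attractive and $\varphi$ fits within the residual capacities. Then each of these steps is an exact update, by Lemma 3.2. Negating $h$ and reversing the flow gives the same result for $h\le0$.

The proof builds a pipeline in which each part of the graph forwards its flow at a nearly constant rate.

### 4.1 Splitting a Flow

The following lemma resembles the theorem of Dobbins (2015) that a point of a polytope is a barycenter of points in low-dimensional faces. We allow unequal weights, but we need the disjointness in (b).

**Lemma 4.2.** *Let $\varphi$ be an acyclic flow on $H$, let $d=\operatorname{div}\varphi$, and let $N\ge1$ be an integer. Then $\varphi=\psi^1+\dots+\psi^{2N}$ with all $\psi^r\ge0$, where*

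*(a) $\operatorname{div}\psi^r=\lambda_rd$, the weights $\lambda_r\ge0$ sum to one, and $\big|\lambda_1+\dots+\lambda_r-\frac r{2N}\big|\le\frac1{2N}$ for all $r$;*

*(b) the support of $\psi^r$ consists of a forest and a set $X_r$ of at most $c(H)/N$* extra *edges, and the sets $X_r$ are pairwise disjoint.*

*Proof.* Let $\beta=\lfloor c(H)/N\rfloor$. We maintain a remainder $\rho\ge0$ with $\operatorname{div}\rho=\Lambda d$, starting from $\rho=\varphi$ and $\Lambda=1$. While $\Lambda>0$, maximize $\lambda$ subject to
$$0\le\lambda\le\min\{1/N,\Lambda\},\quad 0\le\psi\le\rho,\quad\operatorname{div}\psi=\lambda d,\quad c(\operatorname{supp}\psi)\le\beta .$$
The maximum exists because the feasible set is a nonempty finite union of polytopes. By pushing flow around undirected cycles, we may assume that $F=\{e:0<\psi_e<\rho_e\}$ is a forest.

Put $S=\operatorname{supp}\psi$ and $R=\operatorname{supp}(\rho-\psi)$, so that $S\cap R=F$. Extend $F$ to a maximal forest of $S$, and declare the other $c(S)\le\beta$ edges of $S$ extra. These edges are outside $R$, so no later piece uses them. Output $\psi$, and subtract $(\psi,\lambda)$ from $(\rho,\Lambda)$.

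At most $N$ iterations have $\lambda=\min\{1/N,\Lambda\}$. Consider any other iteration, before the subtraction. There is a signed flow $\eta$ on $R$ with $\operatorname{div}\eta=d$ and $\eta\ge0$ outside $F$, for example $(\rho-\psi)/(\Lambda-\lambda)$. Choose one for which $Y=\operatorname{supp}\eta\setminus F$ is minimal. Then $F\cup Y$ is a forest, since pushing around a cycle would shrink $Y$.

For small $\epsilon>0$, the pair $(\psi+\epsilon\eta,\lambda+\epsilon)$ satisfies the first three constraints. By maximality it violates the fourth, so $c(S\cup Y)\ge\beta+1$. Since $(S\cup Y)\cap R=F\cup Y$, (C1) gives
$$c(R)\le c(\operatorname{supp}\rho)-(\beta+1).$$
As $N(\beta+1)>c(H)$, there are fewer than $N$ such iterations.

When $\Lambda=0$, the remainder is an acyclic circulation, hence zero. Pad the list to $2N$ pieces with zeros. The numbers $\lambda_r-\frac1{2N}$ sum to zero and have absolute value at most $\frac1{2N}$. To obtain (a), reorder them by taking a nonpositive one when the partial sum is nonnegative, and a positive one otherwise. □

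### 4.2 The Pipeline

Let $H$ be the support of $\varphi$, with its nodes in topological order. Let $K$ be the least power of two with $K^2>c$. Give node $v$ the *position*
$$p(v)=\lfloor c(H_{\le v})/K\rfloor\in\{0,\dots,K-1\},$$
where $H_{\le v}$ is induced by the nodes up to $v$. For an interval $I$ of integers, let $H[I]$ be induced by the nodes with positions in $I$. Then
$$c(H[I])<K|I|.\tag{2}$$
Indeed, if $u$ and $v$ are the first and last such nodes, then $H_{\le u}$ and $H[I]$ are edge-disjoint subgraphs of $H_{\le v}$, and (C1) applies.

A *dyadic* interval has the form $I=\{j\ell,\dots,j\ell+\ell-1\}$, where $j\in\mathbb Z$ and $\ell$ is a power of two. Let $I^+$ be the union of $I$ and the next three dyadic intervals of the same length. For dyadic $I'\subseteq I$ we have $I'^+\subseteq I^+$.

We divide the edges into classes. Edges with both ends at position $p$ form a *local* class, of scale $\ell=1$. An edge from position $p$ to position $q>p$ belongs to the class $E_I$, of scale $\ell=|I|$, where $I$ is the largest dyadic interval containing $p$ with
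$$\max I+|I|\le q.\tag{3}$$
The parent of $I$ violates (3), so $q\in I^+$. No node is both a tail and a head in $E_I$.

Figure 1 gives the schedule. It runs in rounds $t=0,1,\dots$, each consisting of several forest steps. A *window* is a dyadic interval of rounds.

> 1. Split the flow on each class of scale $\ell$ by Lemma 4.2, with $N=K/\ell$.
> 2. Give each class a start $s$. For the local class at $p$, set $s=8p$. For $E_I$, let $s$ be a multiple of $\ell$ with $2\ell+2\le s-8\max I\le6\ell-2$.
> 3. Send the $r$th piece of a class during the window $\{s+(r-1)\ell,\dots,s+r\ell-1\}$. Send its forest part in one step in the last round of the window. Send each extra edge in the round given by Lemma 4.4.
>
> Figure 1: **Forest Routing Schedule.**

The range in Step 2 contains $4\ell-3\ge\ell$ integers, so $s$ exists. By (2), local pieces have no extra edges. By (3), every start is below $8K$, so all classes finish within $10K$ rounds.

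**Lemma 4.3.** *The schedule keeps $h$ nonnegative, however the extra edges are placed in their windows.*

*Proof.* Let $\kappa(t)$ be $t/(2K)$ clipped to $[0,1]$. Fix a node $v$ and a moment between steps of round $t$. Each class has delivered some fraction of its total divergence at $v$. By Lemma 4.2(a), this fraction lies in
$$[\kappa(t-s-2\ell),\ \kappa(t-s+2\ell)].$$
For a local class we use that pieces are sent whole. For $E_I$ we use that $v$ is only a tail or only a head, so the fraction lies between two consecutive partial sums of the weights.

Let $\alpha$ be the fraction for the local class at $p=p(v)$. Then $\kappa(t-8p-2)\le\alpha\le\kappa(t-8p+2)$. A class $E_I$ leaving $v$ has $s-2\ell\ge8p+2$, so its fraction is at most $\alpha$. A class $E_I$ entering $v$ has $s+2\ell\le8p-2$ by (3), so its fraction is at least $\alpha$. The current value at $v$ is therefore at least
$$h_v-\alpha\operatorname{div}\varphi(v)=(1-\alpha)h_v+\alpha\,(h-\operatorname{div}\varphi)_v\ge0.\qquad\square$$

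It remains to place the extra edges, which may form dense subgraphs. Call a pair (node, round) a *slot*.

**Lemma 4.4.** *Each extra edge can be assigned a slot, consisting of one of its endpoints and a round in its window, so that no slot receives more than 23 edges.*

*Proof.* An edge is extra in at most one piece. If $e\in E_I$ is extra in the window $\omega$, associate with it the dyadic square $Q_e=I\times\omega$. Consider any dyadic square of side $L$ with position interval $I$. By Lemma 4.2(b), (C1) and (2), the number of extra edges with $Q_e$ inside it is at most
$$\sum_{I'\subseteq I}\frac L{|I'|}\cdot\frac{|I'|\,c(E_{I'})}K\ \le\ \frac LK\,c(H[I^+])\ \le\ 4L^2.\tag{4}$$

Let $S$ be a set of extra edges, and let $Z$ be the set of all slots available to them. By Hall's theorem, it suffices to show $|S|\le23|Z|$.

Locate the slot $(v,t)$ at the point $(p(v),t)$. Call a dyadic square of side $L$ *dense* if it contains at least $L^2$ slots of $Z$. The maximal dense squares are disjoint, so their total area is at most $|Z|$. Mark each of them, together with its translates by one, two and three side lengths toward smaller positions. By (4), at most $16|Z|$ edges have $Q_e$ inside a marked square.

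Let $e=uv$ be any other edge of $S$, with $Q_e=I\times\omega$. For each endpoint, take the largest window containing $\omega$ throughout which that endpoint's slots belong to $Z$. These two windows are nested. Say the smaller one, $\omega'$, belongs to $v$ and has length $L$. Charge $e$ to $(v,\omega')$.

Let $I_u$ be the dyadic interval of length $L$ containing $p(u)$. We claim that $I_u\times\omega'$ is not dense. Otherwise it lies in a maximal dense square $I^*\times\omega^*$. Let $\hat I\supseteq I$ be dyadic of length $|I^*|$. Since $p(u)\in I^+\subseteq\hat I^+$, the interval $I^*$ is one of the four parts of $\hat I^+$. Then $\hat I\times\omega^*$ is marked and contains $Q_e$, a contradiction.

Consequently, fewer than $L$ nodes with positions in $I_u$ have all their slots during $\omega'$ in $Z$, and $u$ is one of them. Both endpoints have positions in $I^+$, so $I_u$ is at most three intervals away from the one containing $p(v)$. This leaves seven possibilities for $I_u$. Since $G$ is simple, $(v,\omega')$ is charged at most $7L$ times.

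The charged sets $\{v\}\times\omega'$ are subsets of $Z$, and they are disjoint by maximality. Hence at most $7|Z|$ edges are charged. □

*Proof of Theorem 4.1.* By Lemma 4.3, we only need to count steps.

* Local classes are node-disjoint, so they take one step per round.
* Classes $E_I$ of the same scale whose indices $j$ agree modulo 4 are node-disjoint. Their forest parts take four steps per window, and $\sum_\ell4\cdot10K/\ell\le80K$ steps in total.
* The extra edges of a round split into 23 sets, each assigning at most one edge to each node. Such a set has at most one cycle per component, so it is a union of two forests. This gives 46 steps per round.

The total is at most $550K$, and $K\le2\sqrt{c+1}$. □

## 5 Reaching the Optimum

When $h$ has both signs, an exact update must eliminate every augmenting path in its forest, whether or not the schedule intended to use it. We therefore keep the two signs apart until they are ready to cancel.

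**Proposition 5.1.** *If all edges are attractive and reduced, $O(\sqrt{c+1})$ exact updates reach a reduced optimum.*

*Proof.* Let $y^0$ be the current flow and $y^*$ an optimal one. After cancelling directed cycles, $y^*-y^0$ is acyclic. Number the nodes in a topological order for it.

Let $\mathcal N$ be the network with the tighter bounds $y^0_{ij}\le y_{ij}\le w_{ij}$ for $i<j$. It contains $y^*$, so a flow with no augmenting path in $\mathcal N$ is optimal for the model. Lemma 3.2 also gives:

$(\ast)$ If $y_{ij}>y^0_{ij}$ on every edge of a forest $T$, and $T$ contains no augmenting path of $\mathcal N$, then $y$ is block optimal on $T$.

Indeed, such edges have the same residual arcs in $\mathcal N$ as in the model.

Call an interval $U$ of nodes *solved* if it contains no augmenting path of $\mathcal N$. Write $c(U)$ for $c(G[U])$. We solve $U$, starting from $y^0$ on its edges, by updates inside $U$. If $c(U)=0$, send a maximum flow of $\mathcal N$ inside $U$. By $(\ast)$, this is one exact update on the edges that change.

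**Merging.** Suppose $U_1<U_2$ are adjacent solved intervals, and the edges between them are untouched. Let $A_s\subseteq U_s$ be the set reachable from positive nodes by residual paths of $\mathcal N$ inside $U_s$. Put $B_s=U_s\setminus A_s$. Then $h\ge0$ on $A_s$ and $h\le0$ on $B_s$. No residual arc of $\mathcal N$ goes from a later set to an earlier one in the list
$$B_1,\qquad A_1\cup B_2,\qquad A_2 .$$
To solve $U=U_1\cup U_2$, it therefore suffices to remove the augmenting paths inside $A_1\cup B_2$.

Take a maximum residual flow of $\mathcal N$ inside this set, with supplies $h$ on $A_1$ and demands $-h$ on $B_2$. Its crossing edges all go from $A_1$ to $B_2$. By pushing around cycles, we may assume that it is acyclic, and that the crossing edges it uses without saturating form a forest. Send it in four stages.

1. Send the part inside $A_1$ by Theorem 4.1. This is allowed because $h\ge0$ there before and after.
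2. Send the part inside $B_2$ in the same way, with $h\le0$.
3. Send the saturating crossing edges in forests given by (C2). Tails stay nonnegative, heads stay nonpositive, and the forward arcs are saturated. So each update is exact.
4. Send the remaining forest. This is exact by $(\ast)$ and the maximality of the flow.

The merge takes $O(\sqrt{c(U)+1})$ updates.

**Recursion.** If $c(U)>0$, let $v$ be the first node such that the prefix of $U$ through $v$ has more than $c(U)/2$ independent cycles. By this choice and (C1), the intervals before and after $v$ each have at most $c(U)/2$. They are node-disjoint, so we solve them simultaneously. Then we merge twice, first with $\{v\}$. The number of updates satisfies $\tau(0)\le1$ and $\tau(c)\le\tau(\lfloor c/2\rfloor)+O(\sqrt c)$, which gives $\tau(c)=O(\sqrt{c+1})$. □

We now allow frustration.

**Theorem 5.2.** *For every binary pairwise model and every initial reparameterization, some sequence of $O(\sqrt{c+1})$ exact updates reaches an optimum of the dual LP. The constant is absolute.*

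*Proof.* By Lemma 3.1, we may start from a reduced point $y$.

**Choosing a target.** Take a reduced optimum $y^*$ closest to $y$ in the $\ell_1$ norm, and put $\Delta=y^*-y$. No nontrivial nonnegative combination of the vectors $\Delta_ea_e$ with $\Delta_e\ne0$ vanishes, since otherwise we could shrink $\Delta$. By Gordan's alternative, some $\pi\in\mathbb R^V$ has positive inner product with all of them.

Exchange the two labels at the nodes with $\pi_i<0$, so that $\pi\ge0$. From now on, attractive and repulsive refer to these labels. A repulsive edge has $a_{ij}=\mathbf 1_i+\mathbf 1_j$, so $\Delta_{ij}\ge0$.

Now choose $y^*$ again. Among the reduced optima with $\Delta\ge0$ on repulsive edges, minimize the sum of $\Delta$ over those edges. Let $h^*$ be its node vector, and put
$$d=\sum_{e\text{ repulsive}}\Delta_ea_e\ \ge0 .$$

If $d_i>0$, then at $y^*$ no attractive residual path leads from $i$ to a node $v$ with $h^*_v<0$, even a path of length zero. Otherwise we could lower some repulsive $\Delta_{ij}$ by $\epsilon$ and send $\epsilon$ along the path. This adds $\epsilon(\mathbf 1_j+\mathbf 1_v)$ to $h^*$ without increasing its norm, contradicting our choice.

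There are two consequences. First, $h^*_i\ge0$ whenever $d_i>0$. Second, let $y^\circ$ equal $y^*$ on attractive edges and $y$ on repulsive ones. Its node vector is $h^*+d$, and it has no attractive augmenting path.

**Attractive edges.** Apply Proposition 5.1 to the attractive subgraph, obtaining $y'$. By Lemmas 3.2 and 2.2, $y'$ and $y^\circ$ support a common assignment on that subgraph. Let $A$ be its set of $+$ nodes. Both node vectors are nonnegative on $A$ and nonpositive elsewhere, and both flows saturate the attractive edges leaving $A$.

Cancel the directed cycles of $y^\circ-y'$. Send what remains by Theorem 4.1, inside $A$ and inside its complement. Now $h=h^*+d$, so adding $\Delta$ on the repulsive edges will produce an optimum.

**Repulsive edges.** Replace $\Delta$ on these edges by a vertex of the polytope
$$\Big\{\Delta:\ 0\le\Delta_e\le|w_e|-y_e,\ \ \sum_{e\text{ repulsive}}\Delta_ea_e=d\Big\}.$$
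First add the positive coordinates that are at their upper bounds, in forests given by (C2). Each such edge ends with $y_e=|w_e|$, so $++$ maximizes it. Its endpoints have $h\ge h^*\ge0$. These updates are exact by Lemma 2.2.

The remaining positive coordinates have linearly independent vectors $\mathbf 1_i+\mathbf 1_j$. So each component of their edges is a tree or has a single cycle, which is odd. On a component of the second kind, the vectors span all its node coordinates, and the final values $y_e$ are strictly within their bounds. Optimality then forces $h^*=0$ there.

Omit one edge $ij$ from each cycle, and add all the others in one update. On a tree component we obtain the terms of the final optimum, which are block optimal. On any other component, $h=\Delta_{ij}(\mathbf 1_i+\mathbf 1_j)$, and $i,j$ are at even distance in the tree. The alternating assignment with $x_i=x_j=+1$ is therefore supported. So this update is exact.

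One last update, on the omitted edges, reaches the optimum. □

## 6 Lower Bounds

In this section we show that Theorem 5.2 is tight. We then show that it requires both adaptively chosen trees and binary variables. All runs start from zero messages.

### 6.1 Sequential and Parallel Updates

A *$k$-parallel update* writes $f=g^0+g^1+\dots+g^k$, where every term of every $g^s$ is a nonnegative multiple of the corresponding term of $f$. For $s\ge1$, the edge terms of $g^s$ vanish outside a forest, and $g^s$ receives a monotone update on that forest. The results are then added, which cannot increase $J$.

A monotone update is the case $k=1$. An iteration of the monotone TRW algorithm of Sontag & Jaakkola (2009) with $k$ trees is a $k$-parallel update.

**Theorem 6.1.** *For all integers $k\ge1$ and $D\ge2$, there is an attractive model on an outerplanar subgraph of a grid, with maximum degree three, $n=2kD^2$ and $c<kD^2$, on which at least $(D-1)/16$ $k$-parallel updates are needed to halve the gap.*

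*Proof.* Put $W=kD$. Take $D$ ladders, each consisting of two paths on $W$ nodes joined by $W$ rungs. Let $u_r$ and $v_r$ be the top and bottom ends of the first rung of ladder $r$, and join $v_r$ to $u_{r+1}$. Rungs have coupling 1, and all other edges have coupling $W$. The only fields are $W$ at $u_1$ and $-W$ at $v_D$.

Updates need not keep edges reduced. For attractive potentials $g$ on this graph, let $y(g)$ be a minimizer in (1), chosen on each edge by a fixed rule. Define
$$\gamma(g)=J(g)-\sum_ew_e(g),\qquad\Phi(g)=\sum_{\text{rungs }ij}\tfrac12(z_{ij}-z_{ji}),$$
with rungs oriented downward. By (1) and the triangle inequality,
$$\|b(g)-\operatorname{div}y(g)\|_1\le\gamma(g),\qquad\Big|\Phi(g)-\sum_{\text{rungs}}y_e(g)\Big|\le\tfrac12\gamma(g).\tag{5}$$
A flow of value $W$ from $u_1$ to $v_D$ is feasible, so $\gamma(f)$ is the gap. Initially $\gamma=2W$ and $\Phi=0$.

Consider a piece $g$ that is updated to $\hat g$ on a forest $T$. The flow $\psi=y(\hat g)-y(g)$ is supported on $T$. By (5) and monotonicity, $\|\operatorname{div}\psi\|_1\le2\gamma(g)$. So $\psi$ decomposes into paths that follow its direction and have total value at most $\gamma(g)$.

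The rungs of one ladder form a cut, so each path has net crossing at most one there. Ladders that contain an end of a path thus contribute at most $2\gamma(g)$ in total to $\sum_{\text{rungs}}\psi_e$. Any other path crossing ladder $r$ contains the unique $T$-path from $u_r$ to $v_r$. All such paths share a rung, on which $|\psi_e|\le2$. Hence $\sum_{\text{rungs}}\psi_e\le2\gamma(g)+2D$, and (5) gives
$$\Phi(\hat g)-\Phi(g)\le3\gamma(g)+2D .$$
The function $\Phi$ is linear, and $\sum_s\gamma(g^s)=\gamma(f)\le2W$. A $k$-parallel update therefore raises $\Phi$ by at most $6W+2kD=8W$.

Now suppose $\gamma(f)\le W$. The vector $b-\operatorname{div}y$ sums to zero and has $\ell_1$ norm at most $W$. So the rungs of each ladder carry at least $W/2$ downward. By (5), $\Phi(f)\ge(D-1)W/2$, and the bound follows. □

Thus a monotone method that spends linear time on each spanning tree needs $\Omega(n^{3/2})$ time on these models, whichever trees and minimizers it uses.

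### 6.2 Trees Chosen in Advance

**Proposition 6.2.** *For every $c\ge1$, there is a random attractive model on a fixed graph with $c$ independent cycles that has the following properties. One exact update solves it. For any sequence of forests chosen independently of the model, with probability at least $1/2$, no monotone updates on the first $\lfloor c/16\rfloor$ of them decrease $J$.*

*Proof.* For $r=1,\dots,c$, join $v_{r-1}$ to $v_r$ by two branches of two edges each. Choose one branch of each cycle independently and uniformly, forming a path $P$. Put coupling 1 on $P$ and 0 elsewhere, with fields $1$ at $v_0$ and $-1$ at $v_c$. The initial gap is 2, and an exact update on $P$ closes it.

Let $y_1,\dots,y_{2c}$ be the flows along $P$, and put $y_0=y_{2c+1}=1$. As in (5), $\sum_j|y_j-y_{j+1}|$ is at most the gap, which is at most 2. So if some $y_j$ is zero, the gap equals 2 and the zeros form an interval.

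Let $l_0=0$, and let $l_t$ be the first cycle after $l_{t-1}$ whose chosen branch is not contained in the $t$th forest ($c+1$ if there is none). Define $r_t$ symmetrically, starting from $r_0=c+1$.

We claim that while $l_t<r_t$, the gap after step $t$ is 2 and the flow vanishes strictly between these two cycles. By induction, cycles $l_t$ and $r_t$ carry no flow before step $t$. Each has an edge of $P$ that the step does not change. The interval property then gives the claim.

A forest contains at most one full branch of each cycle, and each scan examines each cycle at most once. So $l_t$ and $c+1-r_t$ have expectation at most $2t$. For $t\le c/16$, Markov's inequality shows that both are below $c/2$ with probability at least $1/2$. □

### 6.3 Three Labels

With three labels, coordinate descent can have suboptimal fixed points (Kolmogorov, 2006). This obstruction is absent for supermodular potentials (see Werner, 2007), but the square root bound fails there too.

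**Proposition 6.3.** *For every $c\ge1$, there is a supermodular model with three labels, $c$ independent cycles and initial gap 1, on which no sequence of at most $c/2$ monotone updates decreases $J$.*

*Proof.* Take variables $x_{r1},x_{r2},x_{r3}\in\{0,1,2\}$. For $r=1,\dots,c$ in turn, list the statements
$$x_{r1}\ge1,\quad x_{r2}\ge1,\quad x_{r3}\ge1,\quad x_{r1}\ge2,\quad x_{r2}\ge2,\quad x_{r3}\ge2 .$$
Score $-1$ if the first statement of the whole list is false, $-1$ if the last is true, and $-1$ whenever a true statement is followed by a false one. These potentials are supermodular, and the graph is a chain of $c$ triangles joined by bridges.

Initially $J=0$. For locally consistent marginals, the expected penalties telescope to at least 1. An assignment with one penalty exists, so the LP value is $-1$.

Let $\mathbf x^{r,\pi}$ put $222$ on the triangles before $r$, the pattern $\pi$ on triangle $r$, and $000$ on later triangles. We use five patterns. Each is penalized on exactly one edge, which lies in triangle $r$:

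| Penalized edge | Patterns |
|---|---|
| 12 | 100, 211 |
| 23 | 110, 221 |
| 13 | 111 |

We claim that after $t$ updates, for $t<r\le c-t$, each $\mathbf x^{r,\pi}$ maximizes every term except possibly its penalized edge. This holds for $t=0$. Assume it for some $t<c/2$, and let $T$ be the next forest.

Call one of these assignments *free* if its penalized edge is outside $T$. Since $T$ omits an edge of every triangle, each $r$ in the range has a whole row of free patterns. Free assignments are supported by $f_T$. By Lemma 2.2, the update leaves $J$ unchanged and they remain supported.

Terms outside $f_T$ do not change. So take $t+1<r\le c-t-1$ and a term of $f_T$ on which $\mathbf x^{r,\pi}$ is not penalized. It suffices to find a free assignment with the same labels on that term. If the labels are all 2, use one for triangle $r+1$. If they are all 0, use one for triangle $r-1$. The other possibilities are:

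* 1 on a node of triangle $r$;
* 11 on its edge 12 or 23;
* 10 or 21 on its edge 13;
* 21 on the incoming bridge, or 10 on the outgoing bridge.

Each row of the table realizes all of these except those on its own penalized edge. This completes the induction. □

## 7 Conclusion

The worst-case number of tree block updates needed for a binary model grows as the square root of its number of independent cycles. Averaging $k$ trees in parallel improves this worst case by at most a factor of order $\sqrt k$. Fixing the trees in advance, or adding a third label, makes it at least linear.

Two questions remain. Our schedule is exact on forests but only monotone on the spanning trees that contain them. We do not know whether the upper bound survives if every step must minimize exactly over a full spanning tree. The schedule also relies on an optimal solution. It would be useful to find a rule that selects trees and minimizers cheaply from the current potentials and comes close to the same number of steps.
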